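# How Far Turing's Formula Can Be Improved under Smooth Thin Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a distribution on a countable alphabet with a smooth log-convex tail that decays regularly, faster than every power and more slowly than every exponential. Turing's formula for the missing probability is then asymptotically normal with variance $2\tau_n/n^2$, where $\tau_n/n$ is the $n$th entropic moment. This paper shows that estimators which ignore the names of the letters can lower the constant $2$ to $2-\pi^2/6$ and no further, even when they are designed for the true distribution. Whether the gain is available without knowing the distribution depends on a threshold at $p_k\propto\exp(-k^{1/3})$, expressed by a curvature condition. On the thin side, fixed linear formulas come arbitrarily close to $2-\pi^2/6$. On the thick side, any such estimator fails to beat Turing's formula, along a subsequence, under some equally smooth distribution arbitrarily close to the given one.

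**Keywords:** Turing's formula, missing probability, entropic moments, thin tails, asymptotic efficiency.

**Mathematics Subject Classification:** 62G20, 60F05, 62G32.

## 1. INTRODUCTION

A central limit theorem describes the accuracy of an estimator, but it does not say whether another estimator could do better. This article studies that question for Turing's formula under thin tails.

Let $\mathbf p=\{p_k;k\ge1\}$ be a distribution on a countable alphabet, let $Y_k$ be the frequency of the $k$th letter in an iid sample of size $n$, and let $N_r=\sum_k1[Y_k=r]$. The missing probability, Turing's formula [8] and the tail index are
$$\pi_0=\sum_kp_k1[Y_k=0],\qquad T_n=\frac{N_1}{n},\qquad \tau_n=n\sum_kp_k(1-p_k)^n .$$
Molchanov, Zhang and Zheng [10] found the order of $\tau_n$ for smooth tails. They deduced the asymptotic normality of $T_n-\pi_0$ for $p_k\propto\exp(-k/\log^\beta k)$ with $\beta>2$. General normality criteria are given in [7, 16, 6]. For all the thin classes of [10], including every $\beta>0$, the normal law reads
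$$\frac{n(T_n-\pi_0)}{\sqrt{\tau_n}}\xrightarrow{L}N(0,2).\tag{1}$$

Call a statistic *symmetric* if it is a function of $(N_1,N_2,\dots)$, that is, if it uses the frequencies but not the names of the letters. Put
$$\sigma_*^2=2-\frac{\pi^2}{6}=0.355\ldots$$
Three results are proved under the smoothness conditions of Section 2.1.

1. No symmetric estimator has a normalized error more concentrated than $N(0,\sigma_*^2)$. A symmetric estimator that depends on $\mathbf p$ attains this law.
2. If a curvature $\kappa$ of $\log p$ tends to zero, linear formulas that do not depend on $\mathbf p$ have limiting variances arbitrarily close to $\sigma_*^2$. This covers the near-exponential tails and $\exp(-k^\alpha)$ with $1/3<\alpha<1$.
3. If $\kappa$ tends to infinity, no symmetric estimator improves on (1) for all smooth distributions near $\mathbf p$. This covers the super power-decaying tails and $\exp(-k^\alpha)$ with $0<\alpha<1/3$.

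In the main example of [10], the asymptotic efficiency of Turing's formula among symmetric estimators is therefore $1-\pi^2/12$, or about 18%.

For slowly varying tails, the joint normality of the $N_r$ is due to Barbour and Gnedin [3]. The variance of $\pi_0$ and the ratio consistency of $T_n$ are treated by Ben-Hamou, Boucheron and Ohannessian [4]. Earlier lower bounds concern the impossibility of universal consistency [11], rates under power tails [2], and the worst-case squared error [1]. Minimax risks near the uniform distribution are studied in [17]. Painsky [13] improves on $T_n$ by linear combinations of the $N_r$ chosen to minimize risk bounds. None of these works identifies the best limit law under a given thin tail.

Several ideas used below are borrowed. Comparison with an oracle that knows $\mathbf p$ up to relabeling appears in Orlitsky and Suresh [12]. Proposition 3 is a conditional limit theorem of the kind studied by Holst [9], proved here with Stein's exchange technique [14]. The projection in Proposition 2 is of the type arising in estimation with known marginals [5]. The local argument in Section 4.2 follows the Hájek–Le Cam method [15].

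Section 2 states the results, and Section 3 applies them to the classes of [10]. Section 4 treats the two sides of the threshold. The supporting propositions are proved in the Appendices.

## 2. ASYMPTOTIC ANALYSIS OF SYMMETRIC ESTIMATORS

### 2.1. Conditions

The following conditions are assumed throughout.

**(B1)** All $p_k$ are positive, and $p_k=p(k)$ for large $k$, where $p=e^{-\psi}$ and $\psi$ is a $C^2$ function on a half-line with $\psi'>0$ and $\psi''\le0$.

**(B2)** As $x\to\infty$, $\psi'(x)\to0$ and $\psi''(x)/\psi'(x)^2\to0$.

For large $x$ these amount to conditions (A1)–(A5) of [10] with $\gamma=1$. Define
$$\kappa(x)=\frac{-\psi''(x)}{\psi'(x)^{5/2}},\qquad \rho(\psi(x))=\frac1{\psi'(x)},\qquad \rho_n=\rho(\log n).$$
Thus $\rho_n$ is the value of $p/|p'|$ at the root of $np(x)=1$. At the point $\psi(x)$,
$$\rho'/\rho=-\psi''/\psi'^2,\qquad \rho'/\sqrt\rho=\kappa .\tag{2}$$
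Hence $\rho$ is nondecreasing and unbounded, $\rho'/\rho\to0$, and $\rho_n=n^{o(1)}$.

Below, $\lambda_k=np_k$ and $\xi$ is a standard normal variable. The subscript $\lambda$ refers to a Poisson variable $Y$ with mean $\lambda$ and probabilities $P_\lambda(r)$. The smooth functions with compact support in $(0,\infty)$ are denoted by $C_c^\infty$.

### 2.2. Main Results

**Lemma 1.** *Let $h\in C^1(0,\infty)$ satisfy $|h(\lambda)|+|\lambda h'(\lambda)|\le C\min(\lambda,1/\lambda)$. Then*
$$\sum_kh(\lambda_k)=\rho_n\int_0^\infty h(\lambda)\frac{d\lambda}{\lambda}+o(\rho_n).$$
*If $\kappa(x)\to0$, the remainder is $o(\sqrt{\rho_n})$.*

*Proof.* The function $x\mapsto h(np(x))$ has total variation bounded uniformly in $n$, so its sum and its integral differ by $O(1)$. Extend $\rho$ to the left as a constant and substitute $\psi(x)=\log n+s$. This gives
$$\sum_kh(\lambda_k)=\int_{-\infty}^\infty h(e^{-s})\rho(\log n+s)\,ds+O(1),\qquad |h(e^{-s})|\le Ce^{-|s|}.$$
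The ratio $\rho(\log n+s)/\rho_n$ tends to $1$ and is at most $e^{|s|/2}$ for large $n$. If $\kappa\to0$, then by (2) the function $\sqrt\rho$ is Lipschitz and its derivative tends to $0$. In that case $(\rho(\log n+s)-\rho_n)/\sqrt{\rho_n}$ tends to $0$ and is $O(1+s^2)$. Both claims follow by dominated convergence. □

Since $0\le e^{-np}-(1-p)^n\le np^2e^{-np}$, one has $\tau_n=\sum_k\lambda_ke^{-\lambda_k}+O(1)$. Lemma 1 then gives $\tau_n\sim\rho_n$.

For functions of $(\lambda,r)\in(0,\infty)\times\{0,1,\dots\}$, put
$$\langle f,g\rangle=\int_0^\infty\operatorname{Cov}_\lambda\big(f(\lambda,Y),g(\lambda,Y)\big)\frac{d\lambda}{\lambda}.$$
The functions of finite norm, modulo functions of $\lambda$ alone, form a Hilbert space $\mathcal H$. Let $\mathcal B$ consist of the elements represented by a function $b(r)$ of $r$ alone, normalized by $b(0)=0$.

Write $e_s(r)=1[r=s]$ and $f_0(\lambda,r)=\lambda1[r=0]$, so that $n\pi_0=\sum_kf_0(\lambda_k,Y_k)$. Direct integration gives
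$$\|f_0\|^2=\tfrac34,\qquad \|e_1-f_0\|^2=2.\tag{3}$$
Let $\mathcal D$ be the linear span of $f_0$, the $e_s$ with $s\ge1$, and the functions $\chi(\lambda)r$ and $\chi(\lambda)e_s(r)$ with $\chi\in C_c^\infty$ and $s\ge0$. For $f\in\mathcal D$, define
$$S_n(f)=\rho_n^{-1/2}\sum_k\big(f(\lambda_k,Y_k)-\mathrm E_{\lambda_k}f(\lambda_k,Y)\big).$$

**Proposition 1.** *For every $f\in\mathcal D$, $S_n(f)\xrightarrow{L}N(0,\|f\|^2)$.*

The choice $f=e_1-f_0$ gives (1).

**Proposition 2.** *The subspace $\mathcal B$ is closed, and the span of $e_1,e_2,\dots$ is dense in it. The orthogonal projection $\Pi$ onto $\mathcal B$ maps $f_0$ to the bounded function*
$$b^*(r)=-\sum_{j\ge2}\frac r{j^2}\Big(1-\frac1j\Big)^{r-1},$$
*and $\|f_0-b^*\|^2=\sigma_*^2$.*

**Proposition 3.** *For $f_1,f_2\in\mathcal D$ there are decompositions $S_n(f_i)=U_{n,i}+V_{n,i}$ with the following properties.*

*(a) Each $U_{n,i}$ is symmetric, and $U_{n,i}\xrightarrow{L}N(0,\|\Pi f_i\|^2)$.*

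*(b) Suppose that symmetric statistics $D_n$, with values in a compact metric space, converge in law to $D$ along a subsequence. Then $(D_n,V_{n,1},V_{n,2})\xrightarrow{L}(D,V_1,V_2)$ along that subsequence. The vector $(V_1,V_2)$ is centered normal, is independent of $D$, and has covariances $\langle f_i-\Pi f_i,f_j-\Pi f_j\rangle$.*

The three propositions are proved in the Appendices. They yield the lower bound.

**Theorem 1.** *Assume (B1) and (B2). For all symmetric estimators $\hat T_n$, which may depend on $\mathbf p$, and all $x>0$,*
$$\limsup_{n\to\infty}\mathrm P\big(n|\hat T_n-\pi_0|\le x\sqrt{\tau_n}\big)\le\mathrm P(\sigma_*|\xi|\le x).$$
*Some symmetric estimator depending on $\mathbf p$ satisfies $n(\hat T_n-\pi_0)/\sqrt{\tau_n}\xrightarrow{L}N(0,\sigma_*^2)$.*

*Proof.* Apply Proposition 3 with $f_1=f_0$. Then
$$\frac{n(\pi_0-\hat T_n)}{\sqrt{\rho_n}}=V_{n,1}+D_n,\qquad D_n=U_{n,1}+\frac{\sum_k\lambda_ke^{-\lambda_k}-n\hat T_n}{\sqrt{\rho_n}},\tag{4}$$
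and $D_n$ is symmetric. Every subsequence has a further subsequence on which $D_n$ converges in law in $[-\infty,\infty]$. Along it, the upper limit of the probability is at most $\mathrm P(|V_1+D|\le x)$, where $V_1\sim N(0,\sigma_*^2)$ is independent of $D$. Among intervals of a given length, the centered one has the largest probability under $N(0,\sigma_*^2)$. This proves the bound. To attain it, choose $\hat T_n$ so that $D_n=0$. □

Symmetry is essential here, since $\pi_0$ can be computed exactly from $\mathbf p$ and the labeled sample.

For an integer $R\ge2$, define
$$T_n^{(R)}=\frac1n\sum_{r=1}^Rw_R(r)N_r,\qquad w_R(r)=\Big(1-\frac rR\Big)_+\Big(b^*(r)+c_R\frac rR\Big),\tag{5}$$
where $c_R$ is determined by $\sum_{r\ge1}w_R(r)/r=1$. The weights depend on neither $n$ nor $\mathbf p$, and $T_n^{(2)}$ is Turing's formula.

**Theorem 2.** *There are constants $\sigma_R^2$, tending to $\sigma_*^2$ as $R\to\infty$, such that for every $R\ge2$ and every distribution satisfying (B1), (B2) and $\kappa(x)\to0$,*
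$$\frac{n(T_n^{(R)}-\pi_0)}{\sqrt{\tau_n}}\xrightarrow{L}N(0,\sigma_R^2).$$

By Proposition 1, $N_1/\tau_n\to1$ in probability, so $N_1$ may replace $\tau_n$ in the normalization. As $R$ grows, the asymptotic length of the resulting confidence interval, relative to the one based on (1), tends to $\sqrt{1-\pi^2/12}\approx0.42$.

**Theorem 3.** *Let $\mathbf p$ satisfy (B1), (B2) and $\kappa(x)\to\infty$. Let $\hat T_n$ be any symmetric estimators, and let $\varepsilon>0$. There is a distribution $\mathbf q$ satisfying the same three conditions, with $\sup_k|q_k/p_k-1|\le\varepsilon$ and $\tau_n(\mathbf q)\sim\tau_n(\mathbf p)$, such that for every $x>0$*
$$\liminf_{n\to\infty}\mathrm P_{\mathbf q}\big(n|\hat T_n-\pi_0|\le x\sqrt{\tau_n(\mathbf q)}\big)\le\mathrm P(\sqrt2\,|\xi|\le x).$$

The distribution $\mathbf q$ does not depend on $n$, and $\pi_0$ is the missing probability under $\mathbf q$.

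## 3. CLASSES OF FUNCTIONS

The three thin classes of [10] satisfy (B1) and (B2), so Theorem 1 applies to each. Shifts of the argument do not affect the calculations.

### 3.1. Super Power-Decaying Functions

For $p(x)\propto\exp(-\log^\beta x)$ with $\beta>1$,
$$\kappa(x)\sim\beta^{-3/2}x^{1/2}(\log x)^{-3(\beta-1)/2}\to\infty .$$
Theorem 3 applies.

### 3.2. Sub-Exponential Functions

For $p(x)\propto\exp(-x^\alpha)$ with $0<\alpha<1$,
$$\kappa(x)=(1-\alpha)\alpha^{-3/2}x^{(1-3\alpha)/2}.$$
Theorem 2 applies when $\alpha>1/3$, and Theorem 3 when $\alpha<1/3$. Since $\tau_n\sim\alpha^{-1}(\log n)^{1/\alpha-1}$, the threshold corresponds to $\tau_n\asymp\log^2n$.

### 3.3. Near-Exponential Functions

For $p(x)\propto\exp(-x/\log^\beta x)$ with $\beta>0$,
$$\kappa(x)\sim\beta x^{-1}(\log x)^{3\beta/2-1}\to0 .$$
Theorem 2 applies for every $\beta>0$, with $\tau_n\sim(\log\log n)^\beta$.

### 3.4. Distributions on the Margin

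For $p(x)\propto\exp(-x^{1/3})$ the function $\kappa$ is a positive constant. Theorem 1 holds, but the best accuracy achievable over a neighborhood of this distribution is not determined here. Power tails and geometric tails violate (B2) and are not covered.

## 4. CENTRAL LIMIT THEOREMS ON THE TWO SIDES OF THE THRESHOLD

### 4.1. Proof of Theorem 2

The Poisson Poincaré inequality states that $\operatorname{Var}_\lambda b(Y)\le\lambda\mathrm E_\lambda(b(Y+1)-b(Y))^2$. Since $\int_0^\infty P_\lambda(r)\,d\lambda=1$, it gives
$$\|b\|^2\le\sum_{r\ge0}(b(r+1)-b(r))^2.\tag{6}$$
Let $\theta_R(r)=\min(1,r/R)$. By (6), both $\theta_R$ and $\theta_R(1-\theta_R)$ have norm at most $R^{-1/2}$. Moreover,
$$\|b\theta_R\|\to0\quad\text{for every bounded }b\in\mathcal B.\tag{7}$$
To see this, express each variance as half the mean square of the difference at independent copies $Y,Y'$, and write
$$(b\theta_R)(Y)-(b\theta_R)(Y')=\theta_R(Y)\big(b(Y)-b(Y')\big)+b(Y')\big(\theta_R(Y)-\theta_R(Y')\big).$$
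The contribution of the first term tends to zero by dominated convergence. That of the second is at most $R^{-1/2}\sup|b|$.

Now $w_R=b^*(1-\theta_R)+c_R\theta_R(1-\theta_R)$. Since $b^*$ is bounded and
$$\sum_{r\ge1}\frac{\theta_R(r)(1-\theta_R(r))}{r}=\frac{R-1}{2R},$$
one has $c_R=O(\log R)$. Therefore $\|w_R-b^*\|\to0$. By Proposition 2,
$$\sigma_R^2:=\|w_R-f_0\|^2=\sigma_*^2+\|w_R-b^*\|^2\to\sigma_*^2 .$$

Finally, with $h(\lambda)=\mathrm E_\lambda w_R(Y)-\lambda e^{-\lambda}$,
$$n(T_n^{(R)}-\pi_0)=\sqrt{\rho_n}\,S_n(w_R-f_0)+\sum_kh(\lambda_k).$$
The choice of $c_R$ gives $\int h\,d\lambda/\lambda=\sum_rw_R(r)/r-1=0$. Since $\kappa\to0$, Lemma 1 shows that the last sum is $o(\sqrt{\rho_n})$. Proposition 1 completes the proof. □

### 4.2. Proof of Theorem 3

**Step 1: a perturbation at one sample size.** This step uses only (B1) and (B2). For $u\in C_c^\infty$ and $\vartheta\in\mathbb R$, define $\mathbf q^{n,\vartheta}$ by
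$$q_k^{n,\vartheta}=Z^{-1}p_k\exp\big(\vartheta u(\lambda_k)/\sqrt{\rho_n}\big),\tag{8}$$
where $Z$ is the normalizing constant.

Fix $x,\delta>0$ and a sequence $a_n\sim\rho_n$. It will be shown that, for some $u$ and $\vartheta$ and infinitely many $n$,
$$\mathrm P_{\mathbf q^{n,\vartheta}}\big(n|\hat T_n-\pi_0|\le x\sqrt{a_n}\big)<\mathrm P(\sqrt2\,|\xi|\le x)+\delta.\tag{9}$$

Put $z(\lambda,r)=u(\lambda)r$, so that $\|z\|^2=\int u^2\,d\lambda$. Only $O(\rho_n)$ letters have $u(\lambda_k)\ne0$. By Taylor's formula and Lemma 1,
$$n(Z-1)=\frac{\vartheta}{\sqrt{\rho_n}}\sum_k\lambda_ku(\lambda_k)+\frac{\vartheta^2}{2}\|z\|^2+o(1)=O(\sqrt{\rho_n}).$$
Hence the likelihood ratio of the sample under (8), relative to $\mathbf p$, is
$$L_n=\exp\big(\vartheta S_n(z)-\vartheta^2\|z\|^2/2+o(1)\big).$$
The $L_n$ are nonnegative, have mean one, and converge in law to a variable of mean one. They are therefore uniformly integrable.

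For a sample from $\mathbf p$, Lemma 1 and Proposition 1 also give
$$\frac{n\big(\pi_0(\mathbf q^{n,\vartheta})-\pi_0(\mathbf p)\big)}{\sqrt{\rho_n}}=\frac{\vartheta}{\rho_n}\sum_k\lambda_ku(\lambda_k)1[Y_k=0]+o_P(1)=\vartheta m+o_P(1),$$
where $m=\int ue^{-\lambda}\,d\lambda$. Because $\operatorname{Cov}_\lambda(e_1(Y)-f_0(\lambda,Y),Y)=\lambda e^{-\lambda}$, one has $m=\langle e_1-f_0,z\rangle$.

Apply Proposition 3 to $(f_0,z)$, and take $D_n$ from (4). Pass to a subsequence, not depending on $\vartheta$, along which $(D_n,U_{n,2})$ converges in law in $[-\infty,\infty]^2$ to $(D,U)$. Here $U\sim N(0,J)$ with $J=\|\Pi z\|^2$. Along this subsequence, the upper limit of the left side of (9) is at most
$$F(\vartheta)=\mathrm E\Big(1[|V_1+D+\vartheta m|\le x]\,e^{\vartheta(U+V_2)-\vartheta^2\|z\|^2/2}\Big).$$
The vector $(V_1,V_2)$ is independent of $(D,U)$, and exponential tilting by $\vartheta V_2$ shifts $V_1$ by $\vartheta\langle f_0-b^*,z\rangle$. Thus
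$$F(\vartheta)=\mathrm E\Big(1[|V_1+D+\vartheta c|\le x]\,e^{\vartheta U-\vartheta^2J/2}\Big),\qquad c=\langle e_1-b^*,\Pi z\rangle .$$

Average over $\vartheta\sim N(0,s^2)$. Given $(D,U)$, the product of this normal density and $e^{\vartheta U-\vartheta^2J/2}$ is a multiple of a normal density in $\vartheta$ with variance $(J+s^{-2})^{-1}$. The multiple has expectation one. Centering the interval as in Theorem 1 therefore gives
$$\inf_\vartheta F(\vartheta)\le\mathrm P\Big(\Big(\sigma_*^2+\frac{c^2}{J+s^{-2}}\Big)^{1/2}|\xi|\le x\Big).\tag{10}$$

As $u$ varies, the vectors $\Pi z$ form a dense subspace of $\mathcal B$. Indeed, let $b\in\mathcal B$ be orthogonal to every $z$. Finiteness of $\|b\|$ makes $\mathrm E_\lambda b(Y)$ an entire function of $\lambda$, and orthogonality gives
$$\lambda\frac{d}{d\lambda}\mathrm E_\lambda b(Y)=\operatorname{Cov}_\lambda(b(Y),Y)=0 .$$
Hence $b$ is constant, which is the zero element of $\mathcal B$.

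One may therefore take $\Pi z$ arbitrarily close to $e_1-b^*$. Then $c^2/J$ is arbitrarily close to $\|e_1-b^*\|^2$, which equals $2-\sigma_*^2$ by (3) and Pythagoras' theorem. Taking $s$ large in (10) proves (9).

**Step 2: a single smooth distribution.** Let $x_1,x_2,\dots$ list each positive rational infinitely often. Start from $\mathbf q^{(0)}=\mathbf p$. At stage $i$, apply Step 1 to $\mathbf q^{(i-1)}$ with $x=x_i$, $\delta=1/i$ and $a_n=\tau_n(\mathbf p)$. This is allowed because $q_k^{(i-1)}/p_k$ is constant for large $k$. Let $\mathbf q^{(i)}$ be the perturbation (8) at a large sample size $n_i>n_{i-1}$ for which (9) holds.

Apart from an additive constant, stage $i$ subtracts from $\psi$ a term $\eta_i(\psi)$. With $u$ and $\vartheta$ fixed, $\eta_i$ is supported within a bounded distance of $\log n_i$, and $\eta_i,\eta_i',\eta_i''$ are $O(\rho_{n_i}^{-1/2})$. By (2), the assumption $\kappa\to\infty$ says that $\rho^{-1/2}=o(\rho'/\rho)$. Given $\varepsilon_i\in(0,1/4)$, one can thus choose $n_i$ so large that the support of $\eta_i$ lies beyond all earlier supports and
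$$|\eta_i|\le\varepsilon_i,\qquad|\eta_i'|\le\varepsilon_i,\qquad|\eta_i''|\le\varepsilon_i\,\rho'/\rho .\tag{11}$$

For fixed $n$ and $y$, the map $\mathbf q\mapsto\mathrm P_{\mathbf q}(|\hat T_n-\pi_0|\le y)$ is upper semicontinuous in $\ell^1$. This is because the law of the sample is continuous in total variation, and $\pi_0$ changes by at most the $\ell^1$ distance. Choose the $\varepsilon_i$ successively so small that $\mathbf q^{(i)}$ converges to a distribution $\mathbf q$ with $\sup_k|q_k/p_k-1|\le\varepsilon$, and that the strict inequality (9) from every stage remains true for $\mathbf q$.

The distribution $\mathbf q$ corresponds to $\tilde\psi=\psi-\eta(\psi)+\text{const}$, where $\eta=\sum_i\eta_i$. By (2), for large $x$,
$$\tilde\psi'=\psi'\,(1-\eta'),\qquad\tilde\psi''=\psi''\,(1-\eta'+\eta''\rho/\rho').$$
By (11), both factors in parentheses are positive and tend to one. So $\mathbf q$ satisfies (B1), (B2) and $\kappa\to\infty$.

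Since $\tilde\psi-\psi$ is bounded and $\rho'/\rho\to0$, the functions $\rho$ of the two distributions are asymptotically equal. Hence $\tau_n(\mathbf q)\sim\tau_n(\mathbf p)$. For a given $x>0$, use (9) at the stages where $x_i$ equals a fixed rational $x'>x$, and then let $x'\downarrow x$. □

## 5. APPENDICES

### 5.1. Proof of Proposition 1

Suppose first that the $Y_k$ are independent Poisson variables with means $\lambda_k$. The second and fourth central moments of $f(\lambda,Y)$, as functions of $\lambda$, satisfy the hypothesis of Lemma 1. Hence $\operatorname{Var}S_n(f)\to\|f\|^2$, and the fourth moments of the summands add up to $O(1/\rho_n)$. Lyapunov's theorem gives the limit.

The passage to a fixed sample size follows [3, Lemma 2.1]. There is an $R$ such that $f(\lambda,r)=0$ when $r>R$ and $\lambda$ is large. At most $\sqrt n$ letters have $\lambda_k>\sqrt n$. In either model all of them have $Y_k>R$ with probability tending to one, and their centering terms add up to $o(1)$.

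For the remaining letters, use the Le Cam–Michel inequality [3, (2.6)]: the total variation distance between the multinomial and Poisson laws of the frequencies of a set of letters is at most the total probability of that set. Here that probability is $\sum_{p_k\le n^{-1/2}}p_k$, which tends to zero. □

### 5.2. Proof of Proposition 2

Let $\mathcal C\subset\mathcal D$ be the span of the functions
$$g_{s,\chi}(\lambda,r)=\chi(\lambda)\Big(\frac{e_s(r)}{P_\lambda(s)}-\frac{e_0(r)}{P_\lambda(0)}\Big),\qquad s\ge1,\quad\chi\in C_c^\infty,\quad\int\chi\,\frac{d\lambda}\lambda=0 .$$
For $f\in\mathcal H$,
$$\langle f,g_{s,\chi}\rangle=\int\chi(\lambda)\big(f(\lambda,s)-f(\lambda,0)\big)\frac{d\lambda}{\lambda}.\tag{12}$$
Thus $f\perp\mathcal C$ exactly when each difference $f(\cdot,s)-f(\cdot,0)$ is almost everywhere constant. Consequently $\mathcal B=\mathcal C^\perp$ is closed, and
$$\mathcal H=\mathcal B\oplus\overline{\mathcal C}.\tag{13}$$

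If $b\in\mathcal B$ is truncated at the levels $\pm K$, the truncations converge to $b$ in norm. This follows by dominated convergence from $\operatorname{Var}_\lambda b(Y)=\frac12\mathrm E_\lambda(b(Y)-b(Y'))^2$. By (7), a bounded $b$ is in turn the limit of the finitely supported functions $b(1-\theta_R)$. This proves the density statement.

For $a>1$, let $\varphi_a(r)=(1-1/a)^r$. The norms $\|e_s\|$ are bounded, since $\|e_0\|^2=\log2$ and $\|e_s\|^2\le1/s$. So $\varphi_a=\sum_{s\ge0}(1-1/a)^se_s$ is a convergent power series in $\mathcal H$, and it may be differentiated in $a$. Frullani's integral and a direct computation give
$$\langle\varphi_a,\varphi_c\rangle=\log\frac{a+c}{a+c-1},\qquad\langle f_0,\varphi_c\rangle=\int_0^\infty e^{-\lambda}(1-e^{-\lambda/c})\,d\lambda=\frac1{c+1}.$$
For $d_a(r)=\partial_a\varphi_a(r)=ra^{-2}(1-1/a)^{r-1}$, it follows that
$$\langle d_a,\varphi_c\rangle=\frac1{a+c}-\frac1{a+c-1},\qquad\langle d_a,d_c\rangle=\frac1{(a+c-1)^2}-\frac1{(a+c)^2}.$$
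In particular $\|d_j\|=O(j^{-3/2})$, so $b^*=-\sum_{j\ge2}d_j$ converges in $\mathcal B$. Convexity gives $0\le d_j\le\frac32(\varphi_{j+1}-\varphi_j)$ pointwise, whence $|b^*|\le3/2$.

Telescoping shows that $\langle b^*,\varphi_c\rangle=1/(c+1)=\langle f_0,\varphi_c\rangle$ for all $c>1$. Comparing power series coefficients, $f_0-b^*$ is orthogonal to every $e_s$. Hence $\Pi f_0=b^*$. A second telescoping gives
$$\|b^*\|^2=\sum_{l\ge2}\sum_{j\ge2}\langle d_j,d_l\rangle=\sum_{l\ge2}\frac1{(l+1)^2}=\frac{\pi^2}6-\frac54 .$$
By (3), $\|f_0-b^*\|^2=\frac34-\|b^*\|^2=2-\pi^2/6$. □

### 5.3. Proof of Proposition 3

The main point is that statistics built from $\mathcal C$ are asymptotically independent of the entire sequence $(N_1,N_2,\dots)$.

**Lemma 2.** *For $g\in\mathcal C$ and $t\in\mathbb R$, uniformly over symmetric statistics $W$ with $|W|\le1$,*
$$\mathrm E\big(We^{itS_n(g)}\big)=e^{-t^2\|g\|^2/2}\,\mathrm EW+o(1).$$

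*Proof.* Write $g$ as a finite sum of generators, and fix one of them, $g_{s,\chi}$. Choose a nonzero $\omega\in C_c^\infty$ with $\omega\ge0$. For large $n$, put
$$\omega_j=\frac{\omega(\lambda_j)}{\sum_k\omega(\lambda_k)},\qquad\chi_j=\chi(\lambda_j)-\omega_j\sum_k\chi(\lambda_k),$$
$$A_j=\frac{1[Y_j=s]}{P_{\lambda_j}(s)},\qquad B_j=\frac{1[Y_j=0]}{P_{\lambda_j}(0)}.$$
All sums below run over the $O(\rho_n)$ letters whose $\lambda_j$ lie in a fixed compact subset of $(0,\infty)$ containing the supports. By construction, $\sum\omega_j=1$ and $\sum\chi_j=0$. By Lemma 1, $\omega_j=O(1/\rho_n)$ and $\chi_j=\chi(\lambda_j)+o(1)$ uniformly.

The variables $A_j$ are bounded. The multinomial formula gives $\mathrm EA_j=1+O(1/n)$, and $\mathrm EA_jA_k=1+O(1/n)$ for $j\ne k$. Hence, for any real numbers $a_j$,
$$\mathrm E\Big(\sum_ja_j(A_j-1)\Big)^2\le C\rho_n\max_ja_j^2,\tag{14}$$
and the same holds for the $B_j$.

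Set $c_{jk}=\chi_j\omega_k-\omega_j\chi_k$ and
$$Q=\sum_{j,k}c_{jk}A_jB_k=\sum_j\chi_jA_j\sum_k\omega_kB_k-\sum_j\omega_jA_j\sum_k\chi_kB_k .$$
By (14) and the Cauchy–Schwarz inequality, $\mathrm E|Q-\sum\chi_j(A_j-B_j)|=O(1)$. Another use of (14) gives
$$\mathrm E\big|Q/\sqrt{\rho_n}-S_n(g_{s,\chi})\big|\to0.\tag{15}$$

For a bounded function $H$ of the frequencies, let $H^{jk}$ be its value after $Y_j$ and $Y_k$ are exchanged. The multinomial probabilities are proportional to $\prod_lP_{\lambda_l}(y_l)$ on the set $\sum_ly_l=n$, and this set is preserved by the exchange. Therefore $\mathrm E(HA_jB_k)=\mathrm E(H^{jk}A_kB_j)$. Since $c_{jk}=-c_{kj}$, this yields the exact identity
$$\mathrm E(HQ)=\frac12\sum_{j,k}c_{jk}\,\mathrm E\big((H-H^{jk})A_jB_k\big).\tag{16}$$

Take $H=We^{itS_n(g)}$, and let $\Delta_j=g(\lambda_j,s)-g(\lambda_j,0)$. The exchange does not alter $W$. On the event $A_jB_k\ne0$, therefore,
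$$H-H^{jk}=itH\,\frac{\Delta_j-\Delta_k}{\sqrt{\rho_n}}+O(1/\rho_n).$$
As $\sum|c_{jk}|=O(\rho_n)$, (15) and (16) give
$$\mathrm E\big(HS_n(g_{s,\chi})\big)=\frac{it}{2\rho_n}\,\mathrm E\Big(H\sum_{j,k}c_{jk}(\Delta_j-\Delta_k)A_jB_k\Big)+o(1).$$

The double sum splits into four products of single sums. In each product, one factor is $O(\rho_n)$ and the other is $O(1)$. By (14), replacing the $A_j$ and $B_k$ by $1$ changes these factors by $O(\rho_n^{1/2})$ and $O(\rho_n^{-1/2})$ in $L^2$, respectively. It thus changes the double sum by $O(\sqrt{\rho_n})$ in $L^1$. After the replacement, Lemma 1 and (12) show that the double sum equals
$$2\sum_j\chi_j\Delta_j=2\rho_n\langle g,g_{s,\chi}\rangle+o(\rho_n).$$

Summing over the generators gives $\mathrm E(HS_n(g))=it\|g\|^2\,\mathrm EH+o(1)$, uniformly in $W$ and in bounded $t$. Thus $\phi(t)=\mathrm E(We^{itS_n(g)})$ satisfies
$$\phi'(t)=-t\|g\|^2\phi(t)+o(1),\qquad\phi(0)=\mathrm EW .$$
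Integrating this equation proves the lemma. □

To prove the proposition, use Proposition 2 and (13). For each $l\ge1$, choose a finitely supported $b_{i,l}\in\mathcal B$ within $1/l$ of $\Pi f_i$, and a $g_{i,l}\in\mathcal C$ within $1/l$ of $f_i-\Pi f_i$. For fixed $l$, Proposition 1 applies to $b_{i,l}$ and to $f_i-b_{i,l}-g_{i,l}$, and Lemma 2 applies to $t_1g_{1,l}+t_2g_{2,l}$.

Let $l=l(n)$ tend to infinity sufficiently slowly, and set
$$U_{n,i}=S_n(b_{i,l(n)}),\qquad V_{n,i}=S_n(f_i)-U_{n,i}.$$
Then (a) holds, and $V_{n,i}=S_n(g_{i,l(n)})+o_P(1)$. Moreover, for all rational $t_1,t_2$, uniformly over symmetric $W$ with $|W|\le1$,
$$\mathrm E\big(We^{i(t_1V_{n,1}+t_2V_{n,2})}\big)=\exp\Big(-\tfrac12\big\|t_1(f_1-\Pi f_1)+t_2(f_2-\Pi f_2)\big\|^2\Big)\mathrm EW+o(1).$$
The $V_{n,i}$ are tight, so this extends to all real $t_1,t_2$. Taking $W$ to be a continuous function of $D_n$ proves (b). □

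## REFERENCES

1. J. Acharya, Y. Bao, Y. Kang, and Z. Sun, "Improved Bounds for Minimax Risk of Estimating Missing Mass", in *Proc. IEEE Int. Symp. Inform. Theory* (2018).
2. F. Ayed, M. Battiston, F. Camerlenghi, and S. Favaro, "On Consistent and Rate Optimal Estimation of the Missing Mass", Ann. Inst. H. Poincaré Probab. Statist. **57** (2021).
3. A. D. Barbour and A. V. Gnedin, "Small Counts in the Infinite Occupancy Scheme", Electron. J. Probab. **14** (2009); arXiv:0809.4387.
4. A. Ben-Hamou, S. Boucheron, and M. I. Ohannessian, "Concentration Inequalities in the Infinite Urn Scheme for Occupancy Counts and the Missing Mass, with Applications", Bernoulli **23** (2017).
5. P. J. Bickel, Y. Ritov, and J. A. Wellner, "Efficient Estimation of Linear Functionals of a Probability Measure P with Known Marginal Distributions", Ann. Statist. **19** (1991).
6. J. Chang and M. Grabchak, "Necessary and Sufficient Conditions for the Asymptotic Normality of Higher Order Turing Estimators", Bernoulli **29**, 3369–3395 (2023).
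7. W. W. Esty, "A Normal Limit Law for a Nonparametric Estimator of the Coverage of a Random Sample", Ann. Statist. **11**, 905–912 (1983).
8. I. J. Good, "The Population Frequencies of Species and the Estimation of Population Parameters", Biometrika **40**, 237–264 (1953).
9. L. Holst, "Some Conditional Limit Theorems in Exponential Families", Ann. Probab. **9** (1981).
10. S. Molchanov, Z. Zhang, and L. Zheng, "Entropic Moments and Domains of Attraction on Countable Alphabets", Math. Methods Statist. **27**, 60–70 (2018).
11. E. Mossel and M. I. Ohannessian, "On the Impossibility of Learning the Missing Mass", Entropy **21** (2019).
12. A. Orlitsky and A. T. Suresh, "Competitive Distribution Estimation: Why Is Good–Turing Good", in *Advances in Neural Information Processing Systems* **28** (2015).
13. A. Painsky, "Generalized Good–Turing Improves Missing Mass Estimation", J. Amer. Statist. Assoc. **118** (2023).
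14. C. Stein, *Approximate Computation of Expectations* (IMS, Hayward, 1986).
15. A. W. van der Vaart, *Asymptotic Statistics* (Cambridge Univ. Press, Cambridge, 1998).
16. C.-H. Zhang and Z. Zhang, "Asymptotic Normality of a Nonparametric Estimator of Sample Coverage", Ann. Statist. **37**, 2582–2595 (2009).
17. "Minimax Missing-Mass Estimation Beyond Uniformity", preprint, arXiv:2612.09184 (2026).
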